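# A Short Proof that Neural Autoregressive Flows are Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. (2018) showed that one layer of a **deep sigmoidal flow (DSF)** can carry any positive continuous density arbitrarily close, in distribution, to any other. Their proof and its later versions first construct a triangular transport map, and then approximate it uniformly. We give a proof that needs neither stage. We round the target to finitely many points, sort them by their first coordinate, and write down a flow that sends one slab of the input space towards each point. Checking the flow amounts to evaluating two telescoping sums. The argument allows any target, and any source whose first coordinate has no atoms. This condition on the source is also necessary.

## 1. Introduction

A **normalizing flow** represents a distribution as the image of a source distribution under an invertible map. In an **autoregressive flow**, the $t$-th output is an increasing function of the $t$-th input, with parameters computed from the earlier inputs. This makes the Jacobian triangular and its determinant cheap. It also restricts the map, so one wants to know which distributions remain within reach.

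For DSF, the answer is Theorem 1 of Huang et al. (2018). Its proof has four parts:

1. Conditional distribution functions and their inverses give an exact triangular map from the source to the target.
2. Monotone functions are approximated uniformly by step functions, and then by mixtures of sigmoids.
3. The parameters of these mixtures depend continuously on the earlier inputs, so the theorem of Cybenko (1989) provides networks that approximate them.
4. The error in the parameters is propagated to the output.

The theorem, however, concerns only the *law* of the output. We are free to choose any map with nearly the right law, and a step function of the first input coordinate is enough.

### 1.1 Contributions of this work

We prove the theorem, for the same single-layer architecture, without any of the four parts above. The proof uses no conditional distributions, no transport theorem, no approximation theorem for networks, and no error estimate. The network that computes the parameters is given by a formula. The complete argument is the three steps of Appendix A.

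The same proof removes both density assumptions, and shows exactly which sources make one DSF layer universal.

## 2. Background

Let $\sigma(u)=1/(1+e^{-u})$, with $\sigma(-\infty)=0$ and $\sigma(+\infty)=1$. A **DSF** is a map $K:\mathbb R^m\to\mathbb R^m$ of the form

$$
K(x)_t=\sigma^{-1}\left(\sum_{j=1}^{N} w_{tj}\,\sigma\!\left(\frac{x_t-b_{tj}}{\tau_{tj}}\right)\right),\qquad t=1,\dots,m. \tag{1}
$$

The parameters $(w_{tj},b_{tj},\tau_{tj})_j$ are computed from $x_{1:t-1}$ by a neural network, the **conditioner**. In particular, they are constants when $t=1$. The weights $w_{tj}$ are softmax outputs, so they are positive and sum to one over $j$. The scales $\tau_{tj}$ are positive and bounded.

Huang et al. also keep the biases $b_{tj}$ in an interval, which in their proof is the side of a cube containing the input. We respect this constraint. Throughout, $I=(r_0,r_1)$ is any open interval such that the source $X$ lies in $I^m$ almost surely, and all biases lie in $I$. The endpoints may be infinite, so $I=\mathbb R$ is always allowed.

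The width $N$ needs no attention. A unit can be split into two copies of half the weight, by subtracting $\log 2$ from its softmax input. Hence different coordinates may use different numbers of units. By splitting units and repeating terms, one can also re-index an approximating sequence so that its $n$-th term has width $n$.

Besides the intermediate value theorem, the main proof uses two textbook facts (Billingsley, 1999).

- **(F1)** Almost sure convergence implies convergence in distribution. This is dominated convergence, applied to bounded continuous test functions.
- **(F2)** Convergence in distribution on $\mathbb R^m$ is convergence in a metric, the Lévy–Prokhorov metric. So the set of all limits of sequences from a given family of laws is closed.

## 3. One Noise Coordinate Makes DSF Universal

The proof rests on three observations.

1. It is enough to reach targets with finitely many values. Such a target can be sampled from $X_1$ alone, by cutting the line into intervals with the right probabilities.
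2. Only the first output has to be monotone in $x_1$. We arrange this by sorting the values by their first coordinate.
3. Every other output can copy a number $g$ computed by the conditioner. Mix a unit that is nearly $1$ with a unit that is nearly $0$, using weights $\sigma(g)$ and $1-\sigma(g)$. The final $\sigma^{-1}$ then returns nearly $g$.

We state the sampling and normalizing cases first, and then the theorem from which both follow. The proofs are in Appendix A.

**Proposition 1.** (From uniform noise to any law) *Let $X$ be uniform on $(0,1)^m$ and let $Y$ be any random vector in $\mathbb R^m$. There are DSFs $K_n$ such that $K_n(X)$ converges in distribution to $Y$.*

**Proposition 2.** (From data to uniform noise) *Let $X$ be a random vector in $\mathbb R^m$ whose first coordinate has no atoms. There are maps $H_n$ of the form (1), with the outer $\sigma^{-1}$ omitted, such that $H_n(X)$ converges in distribution to the uniform law on $(0,1)^m$.*

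**Theorem 1.** (From a general source to any law) *Let $X$ and $Y$ be random vectors in $\mathbb R^m$, and suppose that $\Pr(X_1=a)=0$ for every $a\in\mathbb R$. There are DSFs $K_n$ such that $K_n(X)$ converges in distribution to $Y$.*

*In each $K_n$, the biases can be taken to be constants in $I$ and the scales constants in $(0,1]$. The conditioner needs one hidden layer of sigmoid units, which reads only $x_1$.*

Theorem 1 of Huang et al. draws the same conclusion when $X$ has a positive continuous density on an open set and $Y$ has one on $\mathbb R^m$. If $X$ has a density then $X_1$ has no atoms, so their theorem is a special case. Likewise, Propositions 1 and 2 contain their Propositions 2 and 3. Appendix B shows that the hypothesis on $X_1$ cannot be weakened.

## 4. Related work

**Proofs by triangular transport.** Huang et al. (2018) take their transport map from Hyvärinen and Pajunen (1999). The construction goes back to Rosenblatt (1952) and Knothe (1957). Jaini et al. (2019) streamlined this route using the existence theorem for increasing triangular maps of Bogachev et al. (2005). The most compact account we know is that of Kobyzev et al. (2021, Section 3.4.3), who follow them. It still needs the triangular map, together with a density result for the monotone functions that the architecture provides.

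Teshima et al. (2020) treat absolutely continuous sources and arbitrary targets, for compositions of DSFs with affine maps. Their argument for DSF invokes Lemma 3 of Huang et al. and adds the work needed to meet its hypotheses.

**Ideas we borrow.** The closest earlier argument is that of Yang et al. (2022, Section 3.1), for unconstrained ReLU generators. They approximate the target by a discrete law and send intervals of a one-dimensional source to its atoms. Apart from the sorting, Steps 1 and 2 of our proof are their scheme. Generation from one-dimensional noise was studied earlier by Bailey and Telgarsky (2018) and Perekrestenko et al. (2020), and Lu and Lu (2020) also pass through discrete targets. Koehler et al. (2021) use nearly singular maps with step-like conditioners to prove that three affine coupling layers are universal. Building staircases from steep sigmoids is classical, and Lemmas 1 and 2 of Huang et al. do it with uniform error bounds.

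What we add is observations 2 and 3 of Section 3. They fit the discrete scheme inside one monotone autoregressive layer, using only pointwise limits.

## 5. Conclusion

The universality of DSF follows from sorting and telescoping. Like the original theorem, our result concerns convergence in distribution and makes no claim about densities or likelihoods. The flows we construct are badly conditioned. They also do not approximate a prescribed triangular map, and the longer route remains useful when that is the goal.

## A. Proof of Universality

*Proof.* (Theorem 1)

**Step 1: round and sort the target.** Each vector $k^{-1}\lfloor kY\rfloor\,\mathbf 1\{\|Y\|\le k\}$, rounded coordinatewise, takes finitely many values, and these vectors converge to $Y$ as $k\to\infty$. By (F1) and (F2), we may therefore assume that $Y$ takes finitely many values $y^1,\dots,y^d$, with probabilities $p_1,\dots,p_d>0$. Number them so that $y^1_1\le\dots\le y^d_1$, and put $y^0_1=-\infty$ and $y^{d+1}_1=+\infty$.

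**Step 2: cut the source.** The distribution function of $X_1$ is continuous. So there are points $r_0=c_0<c_1<\dots<c_d=r_1$ with $\Pr(X_1\le c_i)=p_1+\dots+p_i$. The disjoint slabs

$$
A_i=(c_{i-1},c_i)\times I^{m-1},\qquad i=1,\dots,d,
$$

satisfy $\Pr(X\in A_i)=p_i$. It suffices to find DSFs with $K_n(x)\to y^i$ for every $i$ and every $x\in A_i$. For then $K_n(X)$ converges almost surely to a vector with the law of $Y$, and (F1) applies.

**Step 3: write down the flow.** For $0\le j\le d$, choose $b_j^{(n)}\in I$ tending to $c_j$, and let $s_j(u)=\sigma\big(n(u-b_j^{(n)})\big)$. As $n\to\infty$, $s_j(u)$ tends to $1$ if $u>c_j$ and to $0$ if $u<c_j$. Define $K_n$ by

$$
\sigma\big(K_n(x)_1\big)=\sum_{j=0}^{d}\big[\sigma(y^{j+1}_1)-\sigma(y^{j}_1)\big]\,s_j(x_1), \tag{2}
$$

$$
\sigma\big(K_n(x)_t\big)=\sigma(g_t)\,s_0(x_t)+\big(1-\sigma(g_t)\big)\,s_d(x_t)\qquad(t\ge2), \tag{3}
$$

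where

$$
g_t=y^1_t+\sum_{j=1}^{d-1}\big(y^{j+1}_t-y^{j}_t\big)\,s_j(x_1). \tag{4}
$$

This is a DSF of the stated kind. Its biases are constants in $I$, and its scales equal $1/n$. The weights in (2) are constants that sum to $1$, and they are nonnegative because of the sorting. We drop those that vanish, and the rest are the softmax of their logarithms. The weights in (3) are the softmax of $(g_t,0)$, and (4) is a network in $x_1$ with one hidden layer of sigmoids.

Now fix $x\in A_i$. Then $s_j(x_1)$ tends to $1$ for $j<i$ and to $0$ for $j\ge i$. In the limit, (2) telescopes to $\sigma(y^i_1)$ and (4) telescopes to $y^i_t$. Since $c_0<x_t<c_d$, we have $s_0(x_t)\to1$ and $s_d(x_t)\to0$, so (3) tends to $\sigma(y^i_t)$. By continuity of $\sigma^{-1}$ on $(0,1)$, $K_n(x)\to y^i$. ∎

*Proof.* (Propositions 1 and 2)

Proposition 1 is Theorem 1 with $X$ uniform. For Proposition 2, let $U$ be uniform on $(0,1)^m$ and let $\sigma$ act coordinatewise. Apply Theorem 1 with $Y=\sigma^{-1}(U)$, and put $H_n=\sigma\circ K_n$. Since $\sigma$ is continuous, $H_n(X)$ converges in distribution to $U$. ∎

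## B. Sharpness of the Statement

Neither remark below is used in the proof.

**The first coordinate must have no atoms.** Suppose that $X_1$ has an atom of mass $p>0$, and let $Y$ have a density. For any DSF $K$, the variable $K(X)_1$ is a function of $X_1$, so its distribution function has a jump of at least $p$. It is therefore at uniform distance at least $p/2$ from the continuous distribution function of $Y_1$. By Pólya's theorem, distribution functions that converge to a continuous distribution function do so uniformly. Hence no sequence $K_n(X)$ converges in distribution to $Y$.

**An unbounded source needs an unbounded interval $I$.** The biases of each $K_n$ are bounded, but the bound cannot in general be independent of $n$, even under the density assumptions of Huang et al. Let $m=1$, let $X$ be standard normal, and let $Y=T(X)$ with $T(u)=u+0.9\sin u$. Then $Y$ has a positive continuous density.

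Suppose that $K_n(X)$ converges in distribution to $Y$. Since $K_n$ and $T$ are continuous and strictly increasing, convergence of quantiles gives $K_n\to T$ pointwise. If all biases were at most some finite $r$, every $\sigma\circ K_n$ would be concave on $[r,\infty)$, and so would $\sigma\circ T$. But

$$
(\sigma\circ T)''\ \ge\ \sigma'(T)\,\big(T''-(T')^2\big)\ >\ 0
$$

at every point of $5\pi/4+2\pi\mathbb Z$, which is a contradiction.
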